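# An Inverse-Square Law for Decentralized Flow Control with Arbitrarily Varying Capacities

Claude

*Autonomous unpublished manuscript*

Abstract—**We study utility-based flow control in a fluid network whose link capacities vary arbitrarily, while the routes and the concave, Lipschitz utilities stay fixed. Information travels one hop in $\tau\ge1$ slots, routes have at most $H$ links, and buffers are measured in slots of peak traffic. For $B\ge13\tau\sqrt H$, we give an algorithm with one price per link that keeps all backlogs within $B$. Against any clairvoyant centralized schedule with backlogs within $Q$, its normalized utility loss is $O((\tau+Q)^2/B^2)$ on every network. The classical dual algorithm can lose order $1/B$. For $H\ge3$ and $B\ge\tau+Q$, we prove a matching lower bound in the worst case over networks, even for policies with unlimited messages. For strongly concave utilities with condition number $\kappa$, buffers of size $13\tau\sqrt\kappa$ remove all loss against the centralized zero-backlog optimum, and this order is necessary in the worst case.**

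## I. Introduction

Optimization based flow control assigns rates so as to maximize aggregate utility subject to the link capacities [2], [3]. Imer and Başar [1] made the problem dynamic by including the buffers in the model and in the objective. For heavy backlog penalties they obtained a policy that empties the buffers and then solves the static problem in every slot. This policy is centralized. They asked how dynamic optimization can lead to decentralized rate assignments, and what changes under delay or an average cost.

With constant capacities, a decentralized algorithm needs to find the optimum only once. When capacities keep changing, its information is always out of date, and its errors must be absorbed by the buffers. In this paper we determine, up to absolute constants, how much utility a given amount of buffer recovers in the worst case. We compare with the policy of [1] applied slot by slot, and more generally with any schedule that knows the future and has buffers of its own.

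The standard answer for arbitrary sample paths is a loss of $O(1/B)$ with backlog $O(B)$, proved by Neely [4] against policies with a fixed lookahead. Liang and Modiano [5] compare with a clairvoyant schedule of peak backlog $Q$. Over $T$ slots, their centralized tracking algorithm has regret and backlog $O((TQ)^{1/2})$. These papers treat more general systems than ours.

Better tradeoffs are known under assumptions on the capacities. For constant capacities, Yu and Neely [6] obtain vanishing loss with bounded queues. For stationary random environments there are square-root laws [7], [9] and logarithmic laws [8]. Goyal, Alizadeh and Anderson [10] bound the utilization and delay of a single randomly varying link.

We show that, for fixed concave Lipschitz utilities, an inverse-square law holds with no statistical assumption. The loss is $O((\tau+Q)^2/B^2)$ once $B\ge13\tau\sqrt H$, where $\tau$ is the feedback latency and $H$ is the longest route. Links need only their own aggregate rate and capacity, and sources need only the sum of the prices on their route. For a fixed network with $\tau=1$ and $1\le Q\le T$, this gives regret and backlog $O((TQ^2)^{1/3})$ in the sense of [5].

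We also show that the law cannot be improved uniformly over networks. The hard network has routes of at most three links, and its size grows with $B$. When $Q\ge\tau$, even a centralized causal controller can gain only a constant factor in the worst case.

The algorithm builds on the primal-dual iteration of Chambolle and Pock [11], with diagonal scaling as in [12]. A related iteration underlies [6]. We add two moving averages. One smooths the capacity, and the other damps the price. The lower bound adapts an idea from vector balancing games [13], in which an adversary offers only moves tangent to a level curve of a convex function.

The paper proceeds as follows. Section II states the problem, Section III analyzes the algorithm, and Section IV proves the lower bound. Section V draws consequences for buffer sizing and for the average cost, and Section VI concludes.

## II. The Dynamic Flow Control Problem

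We use the fluid model of [1] with time-varying capacities. Source $s$ has a fixed route $\mathcal L_s$ of $h_s$ links, where $1\le h_s\le H$. Its rate is $x_s\in[0,M_s]$, with $M_s>0$. Link $l$ is used by a nonempty set $\mathcal S_l$ of sources and receives $y_l=\sum_{s\in\mathcal S_l}x_s$. We write $y=Rx$ and

$$w_l=\sum_{s\in\mathcal S_l}M_s,\qquad N=\sum_l w_l=\sum_s h_sM_s .$$

Thus $w_l$ is one slot of peak traffic at link $l$.

Each utility $U_s$ is nondecreasing, concave and $G$-Lipschitz on $[0,M_s]$, with $G>0$. Put $U(x)=\sum_sU_s(x_s)$. Let $\mu_s\ge0$ be such that $U_s(x)+\mu_sx^2/2$ is concave. The choice $\mu_s=0$ is always allowed, and necessarily $\mu_sM_s\le G$.

The capacities $c_l(t)\in[0,w_l]$, $t=0,1,\dots$, are arbitrary. The backlogs obey

$$b_l(t+1)=[\,b_l(t)+y_l(t)-c_l(t)\,]^+,\qquad b_l(0)=0. \tag{1}$$

Write $|b|=\sum_lb_l$. A rate sequence *uses buffer $B$* if $b_l(t)\le Bw_l$ for all $l$ and $t$. Buffers of that size then never overflow. A policy uses buffer $B$ if its rates do so for every capacity sequence.

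Let $\operatorname{dist}(s,l)$ be the least $n$ for which there are links $l_1\in\mathcal L_s,\ l_2,\dots,l_n=l$ such that consecutive links share a source. For an integer $\tau\ge0$, a policy is *$\tau$-local* if $x_s(t)$ depends on the capacities only through

$$\{c_l(r):\ r\le t-\tau\operatorname{dist}(s,l)\}.$$

It may know the whole network and all utilities, and its messages and computations are unrestricted. The case $\tau=0$ means centralized causal control.

The benchmark is any sequence $z(t)$ of admissible rates, which we call a *schedule*. It may depend on the entire capacity sequence. Its backlog under (1) is denoted by $q(t)$. The best schedule that uses buffer $0$ is

$$x^*(t)\in\arg\max\{U(x):\ Rx\le c(t),\ 0\le x\le M\}. \tag{2}$$

This is the policy of [1], started from empty buffers and given the current capacities. Our objective is to make $\sum_t[U(z(t))-U(x(t))]$ small with a local policy and a given buffer.

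## III. A Price Algorithm and its Performance

We first take $\tau=1$. Fix a real number $W\ge\sqrt H$. Write $\Delta f(t)=f(t)-f(t-1)$. For a sequence $f$ that is constant on $t<0$, let $\bar f=f$ on $t<0$ and

$$\bar f(t)=\frac{W\bar f(t-1)+f(t)}{W+1},\qquad\text{so that}\qquad f-\bar f=W\Delta\bar f. \tag{3}$$

Also put $\tilde f=\bar f+\Delta\bar f=(1-1/W)\bar f+f/W$. Both operations are linear, preserve inequalities, and commute with $\Delta$.

For $t<0$, set $x=z=M$, $c=w$ and $v=g=0$. In slot $t\ge0$, source $s$ chooses

$$x_s(t)=\arg\max_{0\le x\le M_s}\Big\{U_s(x)-\frac GW\Big[x\sum_{l\in\mathcal L_s}v_l(t-1)+\frac{h_s}{2M_s}\big(x-x_s(t-1)\big)^2\Big]\Big\}. \tag{4}$$

Link $l$ then computes the mismatch $g_l(t)=(y_l(t)-\bar c_l(t))/w_l\in[-1,1]$ and the price

$$v_l(t)=\left[\frac{(W+1)\big(v_l(t-1)+2g_l(t)-g_l(t-1)\big)+\bar v_l(t-1)}{W+2}\right]^+ . \tag{5}$$

Since $\Delta\bar v_l(t)=(v_l(t)-\bar v_l(t-1))/(W+1)$, the update (5) says that $v_l\ge0$ and

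$$\Delta v_l+\Delta\bar v_l\ge g_l+\Delta g_l,\quad\text{with equality if }v_l>0. \tag{6}$$

We begin with the queues.

**Lemma 3.1 (Backlog):** *Over every interval of slots, $\sum_t(y_l(t)-c_l(t))\le(7W+5)w_l$.*

*Proof:* Drop the index $l$, and let $D=v-\bar v$ and $V=v+\bar v\ge0$. By (3) and (6),

$$(1+2/W)D(t)\ge D(t-1)-3 .$$

Induction gives $D\ge-3W/2$. Hence $V=2v-D\le11W/2$ whenever $v\le2W$.

Suppose that $v(t)>2W$, and let $t_0<t$ be the last time with $v(t_0)\le2W$. Take $t_0+2\le r\le t$ and a source $s$ on the link. If $x_s(r)>0$, optimality in (4) gives

$$G\ge\frac GW\Big(2W+\frac{h_s}{M_s}\Delta x_s(r)\Big).$$

Then $\Delta x_s(r)\le-WM_s/h_s\le-M_s/W$. Consequently $y(t_0+1+j)\le w(1-j/W)^+$ for $0\le j<t-t_0$, and the sum of $g$ over $(t_0,t]$ is at most $1+W/2$. Equality holds in (6) on this interval, so

$$V(t)\le 11W/2+(1+W/2)+2=6W+3 .$$

Thus $0\le V\le6W+3$ at all times. Summing (6) over any interval gives $\sum g\le6W+5$. Finally, (3) gives $\sum(\bar c-c)\le Ww$. □

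Next we replace the benchmark by its moving average. This step uses the fact that the utilities do not change in time.

**Lemma 3.2 (Averaging):** *Let $z$ be a schedule and $f=z-\bar z$. For every source $s$ and every $T\ge1$,*

$$\sum_{t=0}^{T-1}U_s(z_s(t))\le\sum_{t=0}^{T-1}\Big[U_s(\bar z_s(t))-\frac{\mu_s}2f_s(t)^2\Big].$$

*Proof:* We have $z_s(t)-\bar z_s(t-1)=(W+1)f_s(t)/W$. Concavity with modulus $\mu_s$, applied to (3), gives

$$(W+1)U_s(\bar z_s(t))\ge WU_s(\bar z_s(t-1))+U_s(z_s(t))+\frac{\mu_s}{2}\,\frac{W+1}{W}f_s(t)^2 .$$

Sum over $t$ and use $U_s(\bar z_s(T-1))\le U_s(M_s)=U_s(\bar z_s(-1))$. □

For link vectors and source vectors, respectively, define

$$\langle v,v'\rangle_w=\sum_lw_lv_lv_l',\qquad \langle e,e'\rangle_h=\sum_s\frac{h_s}{M_s}e_se_s' .$$

The next lemma shows that the benchmark's backlog enters the comparison only through its square.

**Lemma 3.3 (Dissipation):** *Suppose that $(Rz-c)_l\le w_l\Delta k_l$ for all $l$ and $t$, where $k_l\ge0$ and $k_l(t)=0$ for $t<0$. Let $e=x-\bar z$ and*

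$$A(t)=-v(t-1)^{\mathsf T}Re(t)-\langle e(t),\Delta e(t)\rangle_h .$$

*Then, for every $T\ge1$,*

$$\sum_{t=0}^{T-1}A(t)\le\frac5{4W}\sum_{t=0}^{T-1}\|k(t)\|_w^2 .$$

*Proof:* Summing $v_le_s\le\frac12(M_sv_l^2+e_s^2/M_s)$ over the pairs with $l\in\mathcal L_s$ shows that the quadratic form

$$E(v,e)=\tfrac12\|v\|_w^2+\tfrac12\|e\|_h^2-v^{\mathsf T}Re$$

is nonnegative. With unmarked sequences evaluated at $t$, direct expansion gives

$$-v(t-1)^{\mathsf T}Re=-v^{\mathsf T}R(e+\Delta e)+\Delta(v^{\mathsf T}Re)+(\Delta v)^{\mathsf T}R\,\Delta e .$$

The hypothesis implies $(R\tilde z)_l\le\tilde c_l+w_l\Delta\tilde k_l$, and therefore

$$\big(R(e+\Delta e)\big)_l\ge w_l\big(g_l+\Delta g_l-\Delta\tilde k_l\big).$$

By (6), $v_l(g_l+\Delta g_l)=v_l(\Delta v_l+\Delta\bar v_l)$. Using $v\ge0$ and the identity $a\Delta a=\frac12\Delta(a^2)+\frac12(\Delta a)^2$, we obtain

$$A\le-\Delta E(v,e)-E(\Delta v,\Delta e)+\langle v,\Delta\tilde k-\Delta\bar v\rangle_w .$$

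Since $v(-1)=0$ and $e(-1)=0$, the first two terms have a nonpositive sum over $0\le t<T$.

It remains to bound the last term link by link. Drop the index $l$, and let a subscript $*$ denote the value at time $T-1$. Substitute $v=\bar v+W\Delta\bar v$ and sum by parts to get

$$\sum v\,\Delta\bar v=\tfrac12\bar v_*^2+\big(W+\tfrac12\big)\sum(\Delta\bar v)^2,\qquad
\sum v\,\Delta\tilde k=\bar v_*\tilde k_*+\sum\phi\,\Delta\bar v ,$$

where $\phi(t)=W\tilde k(t)-(W+1)\tilde k(t-1)$. Completing the squares yields

$$\sum v(\Delta\tilde k-\Delta\bar v)\le\tfrac12\tilde k_*^2+\frac{\sum\phi^2}{4W+2}. \tag{7}$$

By (3), $(W+1)\tilde k(t)-W\tilde k(t-1)=k+\Delta k$. Hence

$$\phi^2=(k+\Delta k)^2-(2W+1)\Delta(\tilde k^2),$$

and the right side of (7) equals $\sum(k+\Delta k)^2/(4W+2)$. As $k\ge0$, we have $(k+\Delta k)^2\le4k(t)^2+k(t-1)^2$. The claim follows. □

For a general latency $\tau\ge1$, put $c^\tau(t)=\tau^{-1}\sum_{i=0}^{\tau-1}c(t-i)$. Run one copy of (4)–(5) on each residue class of slots modulo $\tau$, with capacities $c^\tau$. A price computed in slot $t$ is first used by the sources in slot $t+\tau$, so the resulting algorithm is $\tau$-local.

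**Theorem 3.1:** *Let $\tau\ge1$ and $W\ge\sqrt H$. On every network of Section II, the algorithm uses buffer $13\tau W$. For every capacity sequence, every schedule $z$ with backlog $q$, and every $T\ge1$,*

$$\sum_{t=0}^{T-1}\big[U(z(t))-U(x(t))\big]\le T\varepsilon_W+\frac{5G}{4\tau^2W^2}\sum_{t=0}^{T-1}\sum_l\frac{q_l(t+1)^2}{w_l}, \tag{8}$$

*where*

$$\varepsilon_W=\frac14\sum_sM_s\Big(\frac{Gh_s}{W^2}-\mu_sM_s\Big)^+\le\frac{GN}{4W^2}.$$

*Proof:* Consider first a single copy, with $z$ and $k$ as in Lemma 3.3. The optimality condition of (4), tested at $\bar z_s$, gives

$$U_s(\bar z_s)-U_s(x_s)\le-\frac GW\,e_s\Big[\sum_{l\in\mathcal L_s}v_l(t-1)+\frac{h_s}{M_s}\Delta x_s\Big]-\frac{\mu_s}2e_s^2 .$$

By (3), $\Delta x=\Delta e+f/W$, where $f=z-\bar z$. Together with Lemma 3.2, this gives

$$\sum_t[U(z)-U(x)]\le\frac GW\sum_tA(t)+\sum_{t,s}\Big[-\frac{Gh_s}{W^2M_s}e_sf_s-\frac{\mu_s}2(e_s^2+f_s^2)\Big].$$

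If $e_sf_s\ge0$, the last bracket is nonpositive. Otherwise $|e_s|+|f_s|=|x_s-z_s|\le M_s$, so $|e_sf_s|\le M_s^2/4$. Since $e_s^2+f_s^2\ge2|e_sf_s|$, the brackets sum to at most $\varepsilon_W$ in each slot. Lemma 3.3 now gives

$$\sum_{t=0}^{T-1}[U(z)-U(x)]\le T\varepsilon_W+\frac{5G}{4W^2}\sum_{t=0}^{T-1}\|k(t)\|_w^2. \tag{9}$$

For general $\tau$, define $z^\tau$ in the same way as $c^\tau$, and set $q(t)=0$ for $t\le0$. By (1),

$$Rz^\tau(t)-c^\tau(t)\le\big(q(t+1)-q(t+1-\tau)\big)/\tau .$$

So (9) applies to each copy, with benchmark $z^\tau$ and $k_l=q_l(t+1)/(\tau w_l)$ in its slot $t$. Adding the copies proves (8) with $z^\tau$ in place of $z$. Moreover,

$$\sum_{t=0}^{T-1}U(z^\tau(t))\ge\frac1\tau\sum_{i=0}^{\tau-1}\sum_{t=0}^{T-1}U(z(t-i))\ge\sum_{t=0}^{T-1}U(z(t)).$$

The first inequality is concavity. The second holds because a shift replaces the last terms by the maximum value $U(M)$. This proves (8).

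Over any interval, Lemma 3.1 gives $\sum(y_l-c_l^\tau)\le\tau(7W+5)w_l$, and telescoping gives $\sum(c_l^\tau-c_l)\le\tau w_l$. By (1), a positive backlog equals the sum of $y_l-c_l$ over an interval. Hence $b_l\le\tau(7W+6)w_l\le13\tau Ww_l$. □

## IV. A Lower Bound for All Local Policies

Fix an integer $\tau\ge0$ and real numbers $Q\ge0$ and $B$, with $\tau+Q>0$ and $B\ge\max\{1,\tau+Q\}$. Let $K=\lceil7680B\rceil$, and let $d$ be the least power of two with $d(\tau+Q)\ge K$. Then

$$2\le d\le\frac{2K}{\tau+Q},\qquad K\le2d\max\{\tau,Q\}. \tag{10}$$

We construct a network whose backlogs record a point in the plane. The capacities will force this point to drift away from the origin, and the policy can offset the drift only by wasting capacity.

Every source has $M_s=1$ and $U_s(x)=h_sx$, so that $U(x)=\sum_ly_l$. The building block is an *adder*. It takes one or two existing sources as inputs, and has $m\in\{1,2\}$ new auxiliary sources and one new output source. One link, of capacity $m$, carries the inputs and all the auxiliaries. Each auxiliary also shares a link of capacity $1$ with the output.

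If these links are exactly full, the output rate is the sum of the input rates divided by $m$. We use three kinds of adder: a *copy* (one input, $m=1$), a *sum* (two inputs, $m=1$), and a *mean* (two inputs, $m=2$). The network has four parts.

1. There are sources $u_1,\dots,u_d$. Source $u_j$ shares a link, called *gate $j$*, with a filler source that uses no other link.
2. Source $\sigma_d$ is a copy of $u_d$. For $j<d$, source $\sigma_j$ is the sum of $u_j$ and $\sigma_{j+1}$.
3. A complete binary tree of means has leaves $\sigma_1,\dots,\sigma_d$ and root $\nu$.
4. Two *lines*, each made of $d$ copies in series, start from $\sigma_1$ and from $\nu$. The last output of each line is the only source on a *terminal link*.

There are $10d-1$ links, each with at most four sources, so $N\le40d$. The longest route has three links. Only the gate capacities and the pair $c^{\rm out}(t)$ of terminal capacities will vary. Put $a_j=(1,j/d)\in\mathbb R^2$.

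The *idleness* of link $l$ in slot $t$ is $b_l(t+1)-b_l(t)-y_l(t)+c_l(t)\ge0$.

**Lemma 4.1 (Conservation):** *Over the slots $t_1\le t<t_2$, let $X_j$ be the traffic sent by $u_j$, and let $I$ be the total idleness of all links. Then*

$$\Big\|\sum_jX_ja_j-\sum_tc^{\rm out}(t)\Big\|_\infty\le|b(t_1)|+|b(t_2)|+I .$$

*Proof:* Let $\delta_l=\sum_t(y_l-c_l)$. Then $\sum_l|\delta_l|$ is at most the right side. Number the links of an adder $0,\dots,m$, with link $0$ carrying the inputs. Its total output traffic and total input traffic satisfy

$$X_{\rm out}=\frac{X_{\rm in}}m+\frac{\delta_1+\dots+\delta_m-\delta_0}m .$$

Substitute these identities successively. The output of any adder reaches the end of either line with a coefficient in $[0,1]$. For $\sigma_j$, and hence for $u_j$, the two coefficients are $1$ and $j/d$. At a terminal link $l$, the traffic equals the total capacity plus $\delta_l$. Thus each coordinate of the vector in the statement is a combination of the $\delta_l$ with coefficients in $[-1,1]$. □

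The capacity sequence will consist of epochs and pauses. An *epoch of type* $(j,\theta)$, where $\theta\in\{0,1\}$, has two halves of $K$ slots each. Gate $j$ has capacity $1$ in the first half. The terminal capacities equal $\theta a_j$ in the first half if $\tau\ge Q$, and in the second half if $\tau<Q$. All other gate and terminal capacities are zero. A *pause* is one slot in which all gate and terminal capacities are zero.

**Lemma 4.2 (Epochs):** *(a) Under a $\tau$-local policy, the rates of $u_j$ up to the middle of an epoch of type $(j,\theta)$ do not depend on $\theta$. (b) Every sequence of epochs and pauses admits a schedule that uses buffer $Q$ and has no idleness.*

*Proof:* If $\tau<Q$, part (a) is causality. If $\tau\ge Q$, it follows because the terminal links are at distance more than $2d$ from $u_j$, and $K\le2d\tau$ by (10).

For (b), during the first half of an epoch let $u_j$ send at rate $\theta$ and its filler at rate $1-\theta$. Sources on a gate of capacity zero send nothing. Give each adder output its exact value, and each auxiliary one minus that value. All these rates lie in $[0,1]$. If $\tau\ge Q$, every link is exactly full in every slot.

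If $\tau<Q$, change the rates on the lines. Let $p(t)$ be the input rate of a line and $p'(t)$ its terminal capacity. Give its $n$th output the rate $p+(n/d)(p'-p)$, and the corresponding auxiliary one minus this rate. The first link of each copy on the line then has excess load $(p-p')/d$, and all other links are exactly full. This excess is a constant in $[0,1/d]$ during the first half, and its negative during the second. The backlog therefore rises to at most $K/d\le2Q=Qw_l$ and returns to zero without idleness. □

Now fix a deterministic $\tau$-local policy. Call a time $t$ *light* if $|b(t)|\le2BN$, and put $\rho=Kd/16$. We build the capacity sequence in *phases*, starting at time $0$. Each phase begins at a light time with a vector $Z=0\in\mathbb R^2$. While $\|Z\|_\infty\le\rho$, append an epoch as follows.

- Choose $j\in\{1,\dots,d\}$ with $\big|\frac jd-\frac12+\frac{Z_1}{2\rho}\big|\le\frac1d$.
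- Let $\xi$ be the traffic that $u_j$ sends from the start of the phase to the middle of this epoch, omitting what earlier epochs of the phase have counted. By Lemma 4.2(a), $\xi$ does not depend on $\theta$.
- Choose $\theta\in\{0,1\}$ so that $\zeta=\xi-\theta K$ satisfies $|\zeta|\ge K/2$, and replace $Z$ by $Z+\zeta a_j$.

Once $\|Z\|_\infty>\rho$, append pauses until the current time is light. This completes the phase.

**Lemma 4.3 (Forced idleness):** *A phase has at most $d^2$ epochs. In a completed phase, the policy has total idleness at least $Kd/32$.*

*Proof:* Let $\Phi(Z)=Z_2-Z_1/2+Z_1^2/(4\rho)$. One epoch increases $\Phi$ by

$$\zeta\Big(\frac jd-\frac12+\frac{Z_1}{2\rho}\Big)+\frac{\zeta^2}{4\rho}\ \ge\ \frac{|\zeta|}d\Big(\frac{4|\zeta|}K-1\Big)\ \ge\ \frac K{2d}.$$

On $\|Z\|_\infty\le\rho$ we have $\Phi\le7\rho/4$. So the number of epochs is at most $1+7d^2/32\le d^2$.

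Over a completed phase,

$$\sum_jX_ja_j-\sum_tc^{\rm out}(t)=Z+\sum_j\eta_ja_j,$$

where $\eta_j\ge0$ is the traffic of $u_j$ that no epoch has counted. Gate $j$ has had capacity zero ever since that traffic was sent, so it is still queued. The phase ends at a light time, and hence $\sum_j\eta_j\le2BN$. Lemma 4.1 gives

$$Kd/16<\|Z\|_\infty\le6BN+I\le240Bd+I\le Kd/32+I. \qquad\square$$

**Theorem 4.1:** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\tau+Q>0$ and $B\ge\max\{1,\tau+Q\}$. On the network above, every $\tau$-local policy admits a capacity sequence, and a schedule $z$ using buffer $Q$, such that either*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}|b(t)|>BN \tag{11}$$

*or*

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big[U(z(t))-U(x(t))\big]\ge c_0N\,\frac{(\tau+Q)^2}{B^2}. \tag{12}$$

*For randomized policies the same holds with expected backlogs and utilities.*

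*Proof:* Take the sequence just constructed and the schedule of Lemma 4.2(b). Let $I(T)$ be the policy's total idleness before time $T$. Since $U(x)=\sum_ly_l$, and $|b|$ grows by at most $N$ per slot,

$$\sum_{t=0}^{T-1}[U(z)-U(x)]\ge I(T)-|b(T)|,\qquad |b(T)|^2\le2N\sum_{t=1}^T|b(t)|. \tag{13}$$

Suppose that (11) fails. Then $|b(T)|=o(T)$. By Markov's inequality, the times that are not light have upper density at most $1/2$. Pauses occur only at such times, so at least $T/2-o(T)$ of the first $T$ slots belong to epochs. Each phase contains at most $2Kd^2$ of these slots. Lemma 4.3 therefore gives

$$\liminf_{T\to\infty}\frac{I(T)}T\ge\frac{Kd/32}{4Kd^2}=\frac1{128d}\ge\frac N{5120\,d^2}.$$

Now (10) and $K\le7681B$ imply (12).

For a randomized policy, apply the result to its mean rates, which form a deterministic $\tau$-local policy. Their utility is the expected utility, by linearity. Their backlog is at most the expected backlog, by convexity of (1). □

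## V. Implications of the Bounds

For a network, consider the $\tau$-local policies that use buffer $B$. Take the infimum over these policies of the worst-case upper long-run average loss against schedules that use buffer $Q$, and divide it by $GN$. Let $\ell(B,Q,\tau,H)$ be the supremum of this quantity over the networks and utilities of Section II.

**Corollary 5.1 (Optimal tradeoff):** *If $\tau\ge1$, $H\ge3$ and $B\ge\max\{13\tau\sqrt H,\ \tau+Q\}$, then*

$$\frac{c_0}3\,\frac{(\tau+Q)^2}{B^2}\ \le\ \ell(B,Q,\tau,H)\ \le\ 212\,\frac{(\tau+Q)^2}{B^2}.$$

*Proof:* With $W=B/(13\tau)$, (8) bounds the loss per slot by $169\,GN(\tau^2+5Q^2)/(4B^2)$. The lower bound is Theorem 4.1, where $G=3$. □

When $Q\ge\tau$, Theorem 4.1 with latency zero gives a lower bound of the same order. In that range, centralized causal control improves the worst case by at most a constant factor.

If all $\mu_s>0$, define the condition number

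$$\kappa=\max_s\frac{Gh_s}{\mu_sM_s}\ \ge\ \max_sh_s .$$

**Corollary 5.2 (No loss):** *Let $\tau\ge1$ and all $\mu_s>0$. With $W=\sqrt\kappa$, the algorithm uses buffer $13\tau\sqrt\kappa$. For every capacity sequence, every $T\ge1$ and every $\alpha\in(0,1)$,*

$$\sum_{t=0}^{T-1}U(x(t))\ge\sum_{t=0}^{T-1}U(x^*(t)),\qquad\sum_{t=0}^\infty\alpha^tU(x(t))\ge\sum_{t=0}^\infty\alpha^tU(x^*(t)).$$

*Conversely, for every $\kappa\ge12/c_0$ there is a network with condition number $\kappa$ on which every $\tau$-local policy using buffer $\tau\sqrt{c_0\kappa/12}$ has positive long-run average loss against $x^*$ for some capacity sequence.*

*Proof:* Take $H=\max_sh_s$ and $z=x^*$ in Theorem 3.1. The right side of (8) vanishes. The discounted sum is a positive combination of the partial sums, which gives the second inequality.

For the converse, take the network of Section IV with $Q=0$ and $B=\tau\sqrt{c_0\kappa/12}\ge\tau$. Add $\mu x(1-x)/2$ to each utility, where $\mu=12/\kappa=c_0\tau^2/B^2$. The utilities are now increasing and strongly concave, and with $G=4$ their condition number is $\kappa$. The loss per slot changes by at most $\mu N/8$, whereas the bound in (12) is $\mu N$. □

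The next result charges the policy for its own backlog, as the criterion of [1] does, with a linear penalty and a long-run average.

**Corollary 5.3 (Average cost):** *Let $\tau\ge1$, $H\ge3$ and $0<\beta\tau\le G/(13\sqrt H)^3$. For the best $\tau$-local policy, the worst case over networks and capacities of*

$$\limsup_{T\to\infty}\frac1{NT}\sum_{t=0}^{T-1}\Big[U(x^*(t))-U(x(t))+\beta|b(t+1)|\Big]$$

*is $\Theta\big(G^{1/3}(\beta\tau)^{2/3}\big)$, with absolute constants.*

*Proof:* Put $B=(G\tau^2/\beta)^{1/3}\ge13\tau\sqrt H$, so that $\beta B=G\tau^2/B^2=G^{1/3}(\beta\tau)^{2/3}$. Theorem 3.1 with $W=B/(13\tau)$ gives the upper bound. For the lower bound, use Theorem 4.1 with $Q=0$ and the utilities multiplied by $G/3$. If (12) holds, the claim is immediate. If (11) holds, (13) shows that the displayed quantity is at least $\beta B$. □

The linear loss of the dual algorithm [3] is not an artifact of its analysis. With step size $\gamma$, its price is $\gamma b$. Take one link, two sources with $M_s=1$, and $\gamma=2G/(n+1)$ for an integer $n\ge1$. Let the utilities be linear, with slopes $\gamma(n/2+1/8)$ and $\gamma(n/2+3/8)$. Let the capacity be $3/2$ when both sources send and $1/2$ when neither does. The backlog eventually alternates between $n/2$ and $(n+1)/2=G/\gamma$. The average loss against (2) is then $\gamma/16$, which is inversely proportional to the peak backlog.

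The algorithm also tolerates heterogeneous propagation delays. Suppose that the largest forward delay and the largest backward delay sum to less than $\tau$, and that packets carry their slot number modulo $\tau$. Every price then reaches its sources in time, and the rates are unchanged. Delayed arrivals add at most $\tau w_l$ to any interval sum. Theorem 3.1 thus holds with buffer $14\tau W$, against the same delay-free benchmark.

## VI. Conclusions and Future Research

We have determined, up to absolute constants, the worst-case tradeoff between utility and buffer size in the fluid model of [1], with fixed utilities and arbitrarily varying capacities. In the range of Corollary 5.1, the latency of the controller and the buffer of the benchmark enter only through their sum, and the loss falls with the square of the buffer size. One price per link attains this rate.

Several questions remain. Our buffer unit is the peak load $w_l$, which can far exceed the capacity of an oversubscribed link, so a bound in units of capacity would be valuable. The constants in the two bounds are far apart, and particular topologies may admit much smaller losses. Finally, the model lets every link see the source rates directly. It would be useful to know whether the same law holds when upstream queues reshape the traffic.
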